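\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{A short proof of the central limit theorem for the\\ multimarginal Schr\"odinger coupling with bounded cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
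\maketitle

\begin{abstract}
Entropic multimarginal optimal transport (EMOT) selects a coupling of $m$ probability measures, called the Schr\"odinger coupling. Li and Chen proved a central limit theorem for its empirical version, tested against a bounded function, when the cost is twice continuously differentiable. We give a short and elementary proof that needs only a bounded measurable cost and yields a remainder of order $1/N$ in expectation. The idea is to subtract from the test function its best additive approximation. The marginal constraints integrate the additive part exactly, and the rest is of second order by a variance computation. The same estimates give their dimension-free sample complexity bounds and their limit theorem for the optimal value. They also prove bootstrap validity for every bounded cost, which answers a question of theirs.
\end{abstract}

\section{Introduction}

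Multimarginal optimal transport looks for the cheapest way to couple several probability measures. Let $m\ge2$, let $\nu_1,\dots,\nu_m$ be Borel probability measures on Polish spaces $\cX_1,\dots,\cX_m$, and let $c$ be a bounded measurable cost on $\cX:=\prod_j\cX_j$. For $\eps>0$, the \emph{entropic multimarginal optimal transport} (EMOT) problem is
\begin{equation}\label{eq:EMOT}
S:=\inf_{\gamma\in\Pi(\nu_1,\dots,\nu_m)}\int_\cX c\,d\gamma+\eps\KL(\gamma\,\|\,\nu),\qquad \nu:=\nu_1\otimes\cdots\otimes\nu_m,
\end{equation}
where $\Pi(\nu_1,\dots,\nu_m)$ is the set of couplings and $\KL$ is relative entropy. The minimizer $\pi$ is the \emph{Schr\"odinger coupling}.

Suppose we observe independent variables $X^{(j)}_k\sim\nu_j$ for $1\le j\le m$ and $1\le k\le N$. Solving \eqref{eq:EMOT} with the empirical marginals $\hat\nu_j:=N^{-1}\sum_k\delta_{X_k^{(j)}}$ gives estimators $\hat S$ and $\hat\pi$. Li and Chen \cite{LC} developed their statistical theory on compact subsets of $\bR^d$. The main limit theorem of that paper, \cite[Theorem 4.6]{LC}, says that $\sqrt N\int g\,d(\hat\pi-\pi)$ is asymptotically normal for every bounded $g$, provided that $c\in\cC^2$.

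Their proof first finds an expansion of the empirical dual potentials. This takes a convergence rate in $\cC^1$, a Fr\'echet linearization of the Schr\"odinger system, operator norm estimates based on empirical Wasserstein rates, and an inversion by the Fredholm alternative. Chaining and a limit theorem for multi-sample $U$-statistics then transfer the expansion to the coupling.

We work on the test function instead, and never expand the potentials. Write $g=a+r$, where $a(x)=\sum_ja_j(x_j)$ is the projection of $g$ in $L^2(\pi)$ onto sums of functions of one variable. The marginal constraints give the exact identity
\[
\int g\,d(\hat\pi-\pi)=\sum_{j=1}^m\int a_j\,d(\hat\nu_j-\nu_j)+\int r\,d\hat\pi .
\]
The sum is an average of i.i.d.\ variables. The error in the potentials is itself a sum of functions of one variable, and $r$ is orthogonal to all such sums. So this error affects the last integral only at second order, and it is enough to know its size.

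\subsection{Contributions}

\begin{itemize}
\item We prove the central limit theorem (CLT) for the coupling under a bounded cost, with an $O(1/N)$ remainder uniform over the marginals (Theorem~\ref{thm:clt}). The whole proof is contained in Appendices~\ref{app:lemmas} and~\ref{app:clt}. Appendix~\ref{app:variance} checks that our variance is the one written in \cite{LC}.
\item We recover the sample complexity bounds for the cost and the coupling, and the CLT for the cost. One application of Jensen's inequality replaces the inductive decoupling of \cite[Appendix C]{LC}.
\item We deduce bootstrap validity for bounded costs and test functions (Theorem~\ref{thm:boot}). The case $c\in\cC^2$ was posed as an open problem in \cite[Section 4.3]{LC}.
\end{itemize}

Table~\ref{tab} compares the hypotheses. We do not revisit the H\"older class and Wasserstein bounds of \cite{LC}, which add a chaining argument to the stability estimate used here. Nor do we reprove their auxiliary $\cC^1$ rate for the potentials, which our argument does not need.

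\begin{table}[ht]
\centering\small
\caption{Assumptions on the cost}\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Result & In \cite{LC} & Assumption in \cite{LC} & Here, for bounded $c$\\
\midrule
Mean squared error of the cost & Theorem 4.1 & bounded & Theorem~\ref{thm:mse}\\
Concentration of the coupling & Theorem 4.3 & bounded & Theorem~\ref{thm:conc}\\
CLT for the cost & Theorem 4.5 & bounded & Theorem~\ref{thm:cltcost}\\
CLT for the coupling & Theorem 4.6 & $\cC^2$ & Theorem~\ref{thm:clt}\\
Bootstrap validity & Theorems 4.9, 4.10 & $\cC^{2k}$, $k\ge d/2+1$ & Theorem~\ref{thm:boot}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

For two marginals, Harchaoui, Liu and Pal \cite{HLP} proved a CLT for a different estimator, a Gibbs average over permutations, and conjectured the same limit for $\hat\pi$. The conjecture was proved for smooth costs in \cite{GLN}; see \cite{GKRS} for an approach through Hadamard differentiability. Gonz\'alez-Sanz and Hundrieser \cite{GH} proved it for bounded costs, so the limit law in Theorem~\ref{thm:clt} is theirs when $m=2$. They linearize the potentials and use two-marginal resolvent formulas and $V$-statistics of infinite order. More recently, and again for $m=2$, \cite{AMR} obtained functional limits and bootstrap consistency for continuous costs under Donsker conditions, and \cite{GNS} proved a CLT for the optimal value by the Efron--Stein inequality.

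Each of our three lemmas has a precedent. Projection onto additive functions governs estimation with known marginals in the work of Bickel, Ritov and Wellner \cite{BRW}, whose ``ACE equations'' are \eqref{eq:normal} below for $m=2$. The functions $a$ and $r$ also appear in \cite{HLP}, as the first order chaos and its residual. Lemma~\ref{lem:stab} is the error bound of Rigollet and Stromme \cite{RS}, extended to $m$ marginals in \cite{LC}. Both papers derive it from strong concavity of the dual, and we give a direct proof. Lemma~\ref{lem:moments} is Hoeffding's variance computation \cite{Hoe}, which \cite{RS,LC} apply to the density of $\pi$. Our observation is that applying it also to the residual $r$ times that density already proves the CLT for $\hat\pi$.

\subsection{Notations}

We write $[m]:=\{1,\dots,m\}$ and $\mu(h):=\int h\,d\mu$. Put $\hat\nu:=\otimes_j\hat\nu_j$ and $\|h\|_N:=\hat\nu(h^2)^{1/2}$. For $h$ on $\cX$, the function $\nu_{-j}(h)$ of $x_j$ is obtained by integrating the other variables against $\otimes_{i\ne j}\nu_i$, and $\hat\nu_{-j}(h)$ is defined likewise. For $I\in[N]^m$, let $X_I:=(X^{(1)}_{I_1},\dots,X^{(m)}_{I_m})$. Thus $\hat\nu=N^{-m}\sum_I\delta_{X_I}$, and each $X_I$ has law $\nu$.

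All functions are measurable, and $\|\cdot\|_\infty$ is the supremum norm. An element of $L^\infty(\nu)$ is represented by a function bounded everywhere by its essential supremum. Since $X_I\sim\nu$, this choice almost surely does not affect the estimators. Finally, $A\lesssim B$ means $A\le CB$ with $C$ depending only on $m$, $\eps$ and $\|c\|_\infty$. In particular, $C$ does not depend on the marginals.

\subsection{Organization}

Section~\ref{sec:background} recalls the Schr\"odinger system, and Section~\ref{sec:geometry} states the three lemmas. The theorems are in Section~\ref{sec:main}, and Section~\ref{sec:msb} applies them to barycenters. Proofs are given in the Appendix.

\section{Background and preliminaries}\label{sec:background}

The only result on EMOT that we quote is the solvability of the Schr\"odinger system \cite{CL,DG}. For bounded $c$ and arbitrary marginals, there are bounded functions $f_j$ on $\cX_j$ such that
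\begin{equation}\label{eq:system}
f_j=-\eps\log\nu_{-j}\Big(e^{(\sum_{i\ne j}f_i-c)/\eps}\Big)\quad\nu_j\text{-a.e.},\qquad j\in[m].
\end{equation}
The right side is unchanged when the $f_i$ are modified on null sets. We may therefore use it to redefine $f_j$, so that \eqref{eq:system} holds everywhere. With $f(x):=\sum_jf_j(x_j)$ and $p:=e^{(f-c)/\eps}$, the system reads
\begin{equation}\label{eq:marginal}
\nu_{-j}(p)=1,\qquad j\in[m].
\end{equation}
So $p\nu$ is a coupling. The objective in \eqref{eq:EMOT} equals $\nu(f)+\eps\KL(\gamma\,\|\,p\nu)$ for every coupling $\gamma$, and hence
\[
\pi=p\nu,\qquad S=\nu(f).
\]
The same construction for the empirical marginals gives $\hat f$ and $\hat p$, with $\hat\pi=\hat p\hat\nu$ and $\hat S=\hat\nu(\hat f)$. The array $(\hat p(X_I))_I$ is the unique solution of a strictly convex problem on a fixed polytope. It therefore depends continuously on $(c(X_I))_I$ and is measurable in the data.

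\begin{proposition}[Bounded densities]\label{prop:bounded}
Let $K:=e^{2(m+1)\|c\|_\infty/\eps}$. Then $p$ and $\hat p$ take values in $[1/K,K]$.
\end{proposition}

\section{Geometry of additive functions}\label{sec:geometry}

\begin{definition}
A function on $\cX$ is \emph{additive} if it has the form $v(x)=\sum_jv_j(x_j)$. A bounded function $h$ is \emph{degenerate} if $\nu_{-j}(h)=0$ for all $j\in[m]$. Its \emph{empirical defect} is
\[
D(h):=\Big(\sum_{j=1}^m\|\hat\nu_{-j}(h)\|_N^2\Big)^{1/2}.
\]
\end{definition}

By \eqref{eq:marginal}, the function $1-p$ is degenerate. Every test function supplies a second example.

\begin{lemma}[Additive projection]\label{lem:proj}
Every bounded $g$ can be written as $g=a+r$, where $a=\sum_ja_j$ is bounded and additive, $rp$ is degenerate, and $\|r\|_\infty\lesssim\|g\|_\infty$.
\end{lemma}

Degeneracy of $rp$ implies $\pi(rv)=0$ for all bounded additive $v$. This determines $a$ almost everywhere, and we call $a$ the \emph{additive projection} of $g$. In terms of its components, degeneracy of $rp$ means
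\begin{equation}\label{eq:normal}
a_j=\nu_{-j}(gp)-\sum_{i\ne j}\nu_{-j}(a_ip),\qquad j\in[m].
\end{equation}

Degenerate and additive functions are orthogonal in $L^2(\nu)$. The next lemma shows that they remain nearly orthogonal in $L^2(\hat\nu)$.

\begin{lemma}[Empirical orthogonality]\label{lem:moments}
Let $h$ be degenerate. For every additive $v$, which may depend on the data,
\begin{equation}\label{eq:CS}
|\hat\nu(hv)|\le D(h)\,\|v\|_N .
\end{equation}
Moreover,
\begin{equation}\label{eq:moments}
\E\big[D(h)^2\big]\le\frac{m^2\|h\|_\infty^2}{N},\qquad
\E\big[\hat\nu(h)^2\big]\le\frac{m^2\|h\|_\infty^2}{N^2}.
\end{equation}
\end{lemma}

The additive function to which we apply \eqref{eq:CS} is the error in the potentials,
\[
u:=\log(\hat p/p)=(\hat f-f)/\eps .
\]

\begin{lemma}[Stability]\label{lem:stab}
We have $\|u\|_N\le K\,D(1-p)$. Consequently $\E\|u\|_N^2\le m^2K^4/N$.
\end{lemma}

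\section{Main Results}\label{sec:main}

Throughout this section, the cost $c$ and the test function $g$ are only assumed to be bounded and measurable.

\subsection{Sample complexity}

\begin{theorem}[Cost functional]\label{thm:mse}
For all $N\ge1$,
\[
\E\big[(\hat S-S)^2\big]\le\frac{2m\|c\|_\infty^2+2\eps^2m^2K^4}{N}.
\]
\end{theorem}

\begin{theorem}[Schr\"odinger coupling]\label{thm:conc}
For all $N\ge1$ and $t>0$, with probability at least $1-5e^{-t}$,
\[
|\hat\pi(g)-\pi(g)|\le4mK^3\|g\|_\infty\sqrt{t/N}.
\]
\end{theorem}

The failure probability in \cite[Theorem 4.3]{LC} is $(2m^2-2m+2)e^{-t}$, which is at least $6e^{-t}$. Both theorems are proved in Appendix~\ref{app:rates}. Neither is needed for the weak limits.

\subsection{Weak limits}

\begin{theorem}[CLT for the cost functional]\label{thm:cltcost}
We have $\E|\hat S-S-(\hat\nu-\nu)(f)|\lesssim1/N$. Hence, as $N\to\infty$,
\[
\sqrt N(\hat S-S)\overset{w}{\longrightarrow}\cN(0,\sigma_S^2),\qquad\sigma_S^2:=\sum_{j=1}^m\Var_{\nu_j}(f_j).
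\]
\end{theorem}

The following is the main theorem.

\begin{theorem}[CLT for the Schr\"odinger coupling]\label{thm:clt}
Let $a=\sum_ja_j$ be the additive projection of $g$. For all $N\ge1$,
\begin{equation}\label{eq:expansion}
\E\big|\hat\pi(g)-\pi(g)-(\hat\nu-\nu)(a)\big|\lesssim\frac{\|g\|_\infty}{N}.
\end{equation}
Hence, as $N\to\infty$,
\[
\sqrt N\big(\hat\pi(g)-\pi(g)\big)\overset{w}{\longrightarrow}\cN\big(0,\sigma^2(g)\big),\qquad\sigma^2(g):=\sum_{j=1}^m\Var_{\nu_j}(a_j).
\]
Under the hypotheses of \cite[Theorem 4.6]{LC}, $\sigma^2(g)$ equals the variance $\bar\sigma^2_\eps(g)$ defined there.
\end{theorem}

The proofs are in Appendix~\ref{app:limits}.

\begin{remark}[Bias and non-degeneracy]
By \eqref{eq:expansion}, $|\E\hat\pi(g)-\pi(g)|\lesssim\|g\|_\infty/N$. Also, $\sigma^2(g)=0$ exactly when $a$ is almost everywhere constant, that is, when $g-\pi(g)$ is orthogonal in $L^2(\pi)$ to all additive functions. This is the criterion of \cite[Remark 4.7]{LC}: under $\pi$, the conditional mean of $g$ given any one coordinate is constant.
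\end{remark}

\subsection{Bootstrap inference}

Given the data, draw $N$ points from each $\hat\nu_j$, all independently. Let $\hat\nu^B$, $\hat S^B$ and $\hat\pi^B$ be computed from these points, and write $\bP^B$ and $\E^B$ for probability and expectation given the data.

\begin{theorem}[Bootstrap validity]\label{thm:boot}
Let $(\theta,\hat\theta,\hat\theta^B,\sigma^2)$ be either $(S,\hat S,\hat S^B,\sigma_S^2)$ or $(\pi(g),\hat\pi(g),\hat\pi^B(g),\sigma^2(g))$. If $\sigma^2>0$, then
\[
\sup_{t\in\bR}\Big|\bP^B\big(\sqrt N(\hat\theta^B-\hat\theta)\le t\big)-\bP\big(\sqrt N(\hat\theta-\theta)\le t\big)\Big|\overset{\bP}{\longrightarrow}0 .
\]
\end{theorem}

The constants in Theorems~\ref{thm:cltcost} and~\ref{thm:clt} do not depend on the marginals, so both expansions can be applied with the $\hat\nu_j$ as the population. Appendix~\ref{app:boot} gives the details.

\section{Application to the multimarginal Schr\"odinger barycenter}\label{sec:msb}

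Let the $\cX_j$ be compact subsets of $\bR^d$, and let $\alpha_1,\dots,\alpha_m\ge0$ sum to one. Take $c(x)=\sum_{i<j}|\alpha_ix_i-\alpha_jx_j|^2$ and $T_\alpha(x)=\sum_j\alpha_jx_j$. Li and Chen define the multimarginal Schr\"odinger barycenter as $\bar\nu:=(T_\alpha)_\sharp\pi$ and estimate it by $\bar\nu_N:=(T_\alpha)_\sharp\hat\pi$.

\begin{corollary}[Inference for the barycenter]
For every $h\in L^\infty(\bar\nu)$, the conclusions of Theorems~\ref{thm:conc}, \ref{thm:clt} and~\ref{thm:boot} hold for the estimator $\bar\nu_N(h)$ of $\bar\nu(h)$, with $g=h\circ T_\alpha$. For the bootstrap we assume, as before, that $\sigma^2(g)>0$.
\end{corollary}

\begin{proof}
The measures $\pi$ and $\nu$ are equivalent, so $g\in L^\infty(\nu)$ with the same norm as $h$. By definition, $\bar\nu(h)=\pi(g)$ and $\bar\nu_N(h)=\hat\pi(g)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AMR} S.~Arenas-Velilla, A.~Munk and L.-A.~Rodr\'iguez (2026). Distributional convergence of empirical entropic optimal transport and statistical applications. arXiv:2604.12940.

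\bibitem{BRW} P.~J.~Bickel, Y.~Ritov and J.~A.~Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} \textbf{19}, 1316--1346.

\bibitem{CL} G.~Carlier and M.~Laborde (2020). A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} \textbf{52}, 709--717.

\bibitem{DG} S.~Di Marino and A.~Gerolin (2020). An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.} \textbf{85}, article 27.

\bibitem{GKRS} Z.~Goldfeld, K.~Kato, G.~Rioux and R.~Sadhu (2022). Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683.

\bibitem{GH} A.~Gonz\'alez-Sanz and S.~Hundrieser (2023). Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.

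\bibitem{GLN} A.~Gonz\'alez-Sanz, J.-M.~Loubes and J.~Niles-Weed (2022). Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427.

\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz and A.~J.~Stromme (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.

\bibitem{HLP} Z.~Harchaoui, L.~Liu and S.~Pal (2020). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. arXiv:2011.08963.

\bibitem{Hoe} W.~Hoeffding (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} \textbf{19}, 293--325.

\bibitem{LC} P.~Li and X.~Chen (2025). Sample complexity and weak limits of nonsmooth multimarginal Schr\"odinger system with application to optimal transport barycenter. arXiv:2502.02726.

\bibitem{McD} C.~McDiarmid (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics, 1989}, 148--188. Cambridge University Press.

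\bibitem{RS} P.~Rigollet and A.~J.~Stromme (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.

\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\noindent Appendix~\ref{app:lemmas} proves the statements of Sections~\ref{sec:background} and~\ref{sec:geometry}, and Appendix~\ref{app:limits} deduces the weak limits. Appendices~\ref{app:rates} and~\ref{app:boot} treat sample complexity and the bootstrap.

\section{Estimates for additive and degenerate functions}\label{app:lemmas}

We use the following fact twice. Let $\mu=\otimes_j\mu_j$ be a product probability measure and let $v=\sum_jv_j$ with $v_j\in L^2(\mu_j)$. By moving constants into $v_m$, we can arrange that $\mu_j(v_j)=0$ for $j<m$. The cross terms in $\mu(v^2)$ then vanish, so
\begin{equation}\label{eq:pyth}
\mu(v^2)=\sum_j\mu_j(v_j^2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
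The right side of \eqref{eq:system} depends on $x_j$ only through $c$, so $\sup f_j-\inf f_j\le2\|c\|_\infty$. Hence $\sup p\le K\inf p$. Since $\nu(p)=1$, we also have $\inf p\le1\le\sup p$. The same argument applies to $\hat p$.
\end{proof}

On $[-\log K,\log K]$, all derivatives of the exponential lie in $[1/K,K]$. Taylor's formula between $\log p$ and $\log\hat p=\log p+u$ therefore gives the pointwise bounds
\begin{equation}\label{eq:taylor}
u^2\le K\,u(\hat p-p),\qquad|\hat p-p|\le K|u|,\qquad|\hat p-p-pu|\le Ku^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By \eqref{eq:pyth}, the additive functions with components in $L^2(\nu_j)$ form a complete subspace of $L^2(\nu)$. The norm of $L^2(\pi)$ is equivalent, so $g$ has an orthogonal projection $a$ onto this subspace in $L^2(\pi)$. With the components normalized as in \eqref{eq:pyth},
\[
\nu_i(a_i^2)\le\nu(a^2)\le K\pi(a^2)\le K\|g\|_\infty^2 .
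\]
Since $g-a$ is orthogonal to all functions of $x_j$, we have $\nu_{-j}((g-a)p)=0$ almost everywhere. By \eqref{eq:marginal}, this is \eqref{eq:normal}. As with \eqref{eq:system}, we redefine each $a_j$ on a null set so that \eqref{eq:normal} holds everywhere. Then
\[
|a_j|\le\|g\|_\infty+K\sum_{i\ne j}\nu_i(|a_i|)\le mK^{3/2}\|g\|_\infty ,
\]
and $r=g-a$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
We have $\hat\nu(hv)=\sum_j\hat\nu_j\big(v_j\,\hat\nu_{-j}(h)\big)$. The Cauchy--Schwarz inequality and \eqref{eq:pyth} with $\mu=\hat\nu$ give \eqref{eq:CS}.

If $I,J\in[N]^m$ agree in at most one coordinate, then $\E[h(X_I)h(X_J)]=0$. Indeed, given the shared observation, if there is one, the two factors are independent, and they are centered because $h$ is degenerate. For any other pair the expectation is at most $\|h\|_\infty^2$.

Now $\|\hat\nu_{-j}(h)\|_N^2$ is the average of $h(X_I)h(X_J)$ over the pairs with $I_j=J_j$. A fraction at most $m/N$ of these agree in a second coordinate, and summing over $j$ gives the first bound in \eqref{eq:moments}. Likewise, $\hat\nu(h)^2$ is the average over all pairs, and a fraction at most $m^2/N^2$ of them agree in two or more coordinates. This gives the second bound.
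\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The measures $\hat p\hat\nu$ and $\hat\nu$ have the same marginals and $u$ is additive, so $\hat\nu(u\hat p)=\hat\nu(u)$. By \eqref{eq:taylor} and \eqref{eq:CS},
\[
\|u\|_N^2\le K\hat\nu\big(u(\hat p-p)\big)=K\hat\nu\big(u(1-p)\big)\le K\,D(1-p)\,\|u\|_N .
\]
The moment bound follows from \eqref{eq:moments}, since $\|1-p\|_\infty\le K$.
\end{proof}

\section{Weak limits of the coupling and the cost functional}\label{app:limits}

\subsection{The two expansions}\label{app:clt}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $g=a+r$ as in Lemma~\ref{lem:proj}. The marginal constraints give $\hat\pi(a)=\hat\nu(a)$ and $\pi(a)=\nu(a)$. Also $\pi(r)=\nu(rp)=0$. Therefore
\begin{equation}\label{eq:three}
\hat\pi(g)-\pi(g)-(\hat\nu-\nu)(a)=\hat\nu(r\hat p)
=\hat\nu(rp)+\hat\nu(rp\,u)+\hat\nu\big(r(\hat p-p-pu)\big).
\end{equation}
By \eqref{eq:CS} and \eqref{eq:taylor}, the absolute value of the right side is at most
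\[
|\hat\nu(rp)|+D(rp)\,\|u\|_N+K\|r\|_\infty\|u\|_N^2 .
\]
The function $rp$ is degenerate and bounded by $K\|r\|_\infty$. By \eqref{eq:moments}, Lemma~\ref{lem:stab} and the Cauchy--Schwarz inequality, the last display has expectation at most
\[
\big(mK+m^2K^3+m^2K^5\big)\frac{\|r\|_\infty}{N}\lesssim\frac{\|g\|_\infty}{N}.
\]
This proves \eqref{eq:expansion}. Because $a$ is additive,
\begin{equation}\label{eq:iid}
(\hat\nu-\nu)(a)=\frac1N\sum_{k=1}^N\Big(a\big(X^{(1)}_k,\dots,X^{(m)}_k\big)-\nu(a)\Big).
\end{equation}
The summands are i.i.d., centered and bounded, with variance $\Var_\nu(a)=\sigma^2(g)$. The classical CLT and Slutsky's lemma give the limit. The comparison with $\bar\sigma_\eps^2(g)$ is made in Appendix~\ref{app:variance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cltcost}]
From $S=\nu(f)$ and $\hat S=\hat\nu(\hat f)$ we get
\begin{equation}\label{eq:cost}
\hat S-S=(\hat\nu-\nu)(f)+\eps\,\hat\nu(u).
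\end{equation}
Since $\hat\nu(\hat p)=1$,
\[
\hat\nu(u)=\hat\nu(1-p)+\hat\nu\big((1-p)u\big)-\hat\nu(\hat p-p-pu).
\]
These three terms are bounded exactly as those in \eqref{eq:three}, with the degenerate function $1-p$ in place of $rp$. Hence $\E|\hat\nu(u)|\lesssim1/N$. The limit follows from \eqref{eq:iid} with $f$ in place of $a$.
\end{proof}

\subsection{Agreement with the variance formula of Li and Chen}\label{app:variance}

This subsection only translates between two expressions for the variance. We first restate the definition in \cite[Section 4.2]{LC}, where $c\in\cC^2$.

The operator $\Gamma$ acts on tuples $(v_1,\dots,v_m)$ of $\cC^1$ functions, taken modulo constants that sum to zero. Identifying such a tuple with $v=\sum_iv_i$, it is given by $(\Gamma v)_i=\nu_{-i}(pv)$. Let $(Y_{ij})_{i\ne j}$ be an array of independent variables with $Y_{ij}\sim\nu_j$. Its $i$th row $Y_i$ supplies every coordinate except the $i$th. Put
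\[
w_i(x_i):=p(x_i,Y_i)-1,\qquad v:=\Gamma^{-1}(w_1,\dots,w_m),\qquad\Psi:=-\pi(gv).
\]
Let $\Psi^{\rm sym}$ be the average of $\Psi$ over all permutations within each column, and set
\[
\mathcal K:=\Psi^{\rm sym}+\frac1{m-1}\sum_j\sum_{i\ne j}\big(\nu_{-j}(gp)(Y_{ij})-\pi(g)\big).
\]
Let $\phi_j(y)$ be the mean of $\mathcal K$ when one entry of column $j$ is fixed at $y$. The variance in \cite{LC} is
\[
\bar\sigma_\eps^2(g):=(m-1)^2\sum_j\Var_{\nu_j}(\phi_j).
\]

To compute it, move constants among the $a_i$ so that the means $\nu_i(a_i)$ are all equal. This preserves \eqref{eq:normal}. By the definition of $v$, we have $\nu_{-i}(pv)=w_i+\kappa_i$ for constants with $\sum_i\kappa_i=0$. Since $v$ is additive,
\[
-\Psi=\pi(gv)=\pi(av)=\sum_i\nu_i\big(a_i(w_i+\kappa_i)\big)=\sum_i\nu_i(a_iw_i).
\]
The $i$th summand depends only on row $i$ and is centered by \eqref{eq:marginal}. Its mean given $Y_{ij}=y$ is $\nu_{-j}(a_ip)(y)-\nu_i(a_i)$. Symmetrization places the fixed entry in each of the $m-1$ rows $i\ne j$ with equal weight. Hence, by \eqref{eq:normal},
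\[
(m-1)\phi_j=\nu_{-j}(gp)-\sum_{i\ne j}\nu_{-j}(a_ip)+\text{const}=a_j+\text{const}.
\]
Thus $\bar\sigma_\eps^2(g)=\sigma^2(g)$.\qed

\section{Sample complexity}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
By \eqref{eq:cost}, $\E[(\hat S-S)^2]\le2\sigma_S^2/N+2\eps^2\E\|u\|_N^2$. Each $f_j$ takes values in an interval of length $2\|c\|_\infty$, so $\sigma_S^2\le m\|c\|_\infty^2$. Now apply Lemma~\ref{lem:stab}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
We may assume $\|g\|_\infty=1$. By \eqref{eq:taylor} and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:split}
|\hat\pi(g)-\pi(g)|\le|(\hat\nu-\nu)(gp)|+\hat\nu(|\hat p-p|)\le|(\hat\nu-\nu)(gp)|+K^2D(1-p).
\end{equation}
We use McDiarmid's inequality \cite{McD}: if a function $Z$ of at most $n$ independent variables changes by at most $b$ when one variable is changed, then $\bP(|Z-\E Z|>s)\le2e^{-2s^2/(nb^2)}$.

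Let $Z$ be either $(\hat\nu-\nu)(gp)$ or $Z_j(x_j):=\hat\nu_{-j}(1-p)(x_j)$ for a fixed $x_j$. In both cases $Z$ is centered, and we can take $n=mN$ and $b=2K/N$. With $\tau:=4mK^2/N$, we obtain
\begin{equation}\label{eq:tail}
\bP(Z^2>\tau t)\le2e^{-2t},\qquad\text{hence}\qquad\E e^{Z^2/\tau}\le1+\int_0^\infty2e^{-t}\,dt=3 .
\end{equation}
The random function $Z_j$ is independent of $\hat\nu_j$. Jensen's inequality therefore gives
\[
\E\exp\Big(\frac{D(1-p)^2}{m\tau}\Big)=\E\exp\Big(\frac1m\sum_j\hat\nu_j\big(Z_j^2/\tau\big)\Big)\le\frac1m\sum_j\E\,\hat\nu_j\big(e^{Z_j^2/\tau}\big)\le3 .
\]
By Markov's inequality, $D(1-p)^2\le m\tau t$ with probability at least $1-3e^{-t}$. Together with \eqref{eq:tail}, this shows that with probability at least $1-5e^{-t}$, the right side of \eqref{eq:split} is at most
\[
\sqrt{\tau t}+K^2\sqrt{m\tau t}\le4mK^3\sqrt{t/N}.\qedhere
\]
\end{proof}

\section{Bootstrap validity}\label{app:boot}

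\begin{proof}[Proof of Theorem~\ref{thm:boot}]
Here $C$ denotes deterministic constants depending only on $m$, $\eps$, $\|c\|_\infty$ and $\|g\|_\infty$. For the cost, let $(\psi,\hat\psi):=(f,\hat f)$. For the coupling, let $(\psi,\hat\psi):=(a,\hat a)$, where $\hat a$ is the additive projection of $g$ in $L^2(\hat\pi)$. In both cases $\sigma^2=\Var_\nu(\psi)$, and $\|\hat\psi\|_\infty\le C$ by Proposition~\ref{prop:bounded} or Lemma~\ref{lem:proj}. Put $\hat\sigma^2:=\Var_{\hat\nu}(\hat\psi)$.

\medskip\noindent\textbf{Step 1: $\hat\sigma\to\sigma$ in probability.}
By the law of large numbers, $\Var_{\hat\nu}(\psi)=\sum_j\Var_{\hat\nu_j}(\psi_j)\to\sigma^2$. It remains to show that $v:=\hat\psi-\psi$ satisfies $\|v\|_N\to0$ in probability. For the cost, $v=\eps u$ and Lemma~\ref{lem:stab} applies. For the coupling, $r-v=g-\hat a$ is orthogonal to $v$ in $L^2(\hat\pi)$. Hence, by \eqref{eq:CS} and \eqref{eq:taylor},
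\[
K^{-1}\|v\|_N^2\le\hat\pi(v^2)=\hat\pi(rv)=\hat\nu(rp\,v)+\hat\nu\big(r(\hat p-p)v\big)\le\big(D(rp)+K\|r\|_\infty\|u\|_N\big)\|v\|_N .
\]
Lemmas~\ref{lem:moments} and~\ref{lem:stab} now give $\E\|v\|_N^2\le C/N$.

\medskip\noindent\textbf{Step 2: normal approximation.}
Apply Theorem~\ref{thm:cltcost} or~\ref{thm:clt} conditionally on the data, with marginals $\hat\nu_1,\dots,\hat\nu_m$. This gives
\[
\sqrt N(\hat\theta^B-\hat\theta)=\sqrt N(\hat\nu^B-\hat\nu)(\hat\psi)+R,\qquad\E^B|R|\le CN^{-1/2}.
\]
As in \eqref{eq:iid}, the leading term is a normalized sum of $N$ conditionally i.i.d.\ centered variables, bounded by $C$ and of variance $\hat\sigma^2$. On $\{\hat\sigma>0\}$, the Berry--Esseen theorem puts its conditional law within Kolmogorov distance $C/(\hat\sigma\sqrt N)$ of $\cN(0,\hat\sigma^2)$. Also $\bP^B(|R|>N^{-1/4})\le CN^{-1/4}$, and the density of $\cN(0,\hat\sigma^2)$ is at most $1/\hat\sigma$. With $\Phi$ the standard normal distribution function, it follows that
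\[
\sup_t\big|\bP^B\big(\sqrt N(\hat\theta^B-\hat\theta)\le t\big)-\Phi(t/\hat\sigma)\big|\le C(1+1/\hat\sigma)N^{-1/4}.
\]
The same argument with the marginals $\nu_j$ gives this bound for $\sqrt N(\hat\theta-\theta)$ under $\bP$, with $\sigma$ in place of $\hat\sigma$. Finally, Step~1 and $\sigma>0$ give $\sup_t|\Phi(t/\hat\sigma)-\Phi(t/\sigma)|\to0$ in probability.
\end{proof}

\end{document}
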